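# Multi-Access Coded Caching on Product Networks: Fractional Covers Give the Optimal Rate up to Logarithmic Factors

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the combinatorial multi-access network with private caches, a user is an $r$-subset that reads two types of caches, labelled by its elements and by the whole subset. We ask how the coding gains of any number of such types combine. In a *product network*, the users are all $r$-tuples and each type of cache is labelled by a fixed set of coordinates. For fixed $r$, we characterize the optimal worst-case rate for every family of types, all alphabet sizes, any memory size for each type and any number $N$ of files. The rate is the local caching factor times $\min\{N,A\}$, up to a factor polylogarithmic in $A$, where $A$ is a weighted fractional edge cover bound. The converse holds for arbitrary codes, and the scheme needs only uncoded placement.

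When the users are $r$-subsets and the caches are labelled by their subsets, the gap is a constant depending only on $r$. In large networks with small caches, a cache of $M$ files on every $j$-subset gives rate $\Theta((N/M)^{r/j})$. We also show that one-shot schemes with uncoded placement are limited by integral covers. Thus, for every $k$, there are networks in which they need rate $\Omega((N/M)^k)$ although $O((N/M)^2)$ is achievable.

**Index Terms.** Coded caching, multi-access networks, private caches, fractional edge cover, cut-set bound.

## I. Introduction

In coded caching, introduced by Maddah-Ali and Niesen [1], a server with $N$ files fills caches before the demands are known and then serves all users with one broadcast. If every user has its own cache of $M$ files, their scheme, called the MAN scheme, has rate less than $N/M$ for any number of users. For this dedicated network, the optimal rate is known within a factor of about two [2].

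In multi-access networks a user reads several shared caches [3], [4]. In the combinatorial network of Muralidhar, Katyal and Rajan [5], there is one user for every $r$-subset of the caches, and the rate is of order $(N/M)^r$ when the caches are small and numerous. Brunero and Elia [6] proved this scheme optimal under uncoded placement. Namboodiri and Rajan [7] improved it by coded placement, and came within a factor of 21 of the optimum for $r=2$ with at least as many files as users. Arbitrary topologies have been treated algorithmically, for the MAN placement, in [8].

Shared and private caches were studied together in [9]. Singh, Mahesh and Rajan [10] added private caches to the combinatorial network, obtaining the combinatorial multi-access plus private (CMAP) network. They gave a cut-set bound and a scheme for one size of private cache, and they treated further sizes in [11]. Their network has caches labelled by $1$-subsets and by $r$-subsets. It raises a general question: *when every user reads several types of caches, shared in different patterns, how do their gains combine?*

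We answer this question, up to logarithmic factors, when the users are tuples and each type is labelled by a set of coordinates. Gains multiply along a cover of the coordinates by types, and the cover may be fractional.

The smallest case in which fractions matter has users $(i,j,k)$ and caches labelled $(i,j)$, $(j,k)$ and $(i,k)$. Two types cover the three coordinates, and nesting two MAN schemes gives rate about $(N/M)^2$. If each missing packet must be decoded from a single XOR, as in [1], [5], [10], this order cannot be improved in a large network. The optimal order is nevertheless $(N/M)^{3/2}$.

### A. Our Contributions

All constants below depend only on $r$.

- For every product network, we determine the optimal worst-case rate up to a factor polylogarithmic in the fractional cover bound. Uncoded placement suffices (Theorem 1).
- For equal small caches, large alphabets and a large library, the exponent of $N/M$ is exactly the fractional cover number. The gap is constant when the dual linear program has a unique optimum (Theorem 2).
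- We extend the CMAP network by allowing caches on subsets of every size, and determine the optimal rate within a constant factor for all memory sizes (Theorem 3).
- Suppose that there are at least as many files as users and that each user reads at most half a library of memory. Then one-shot schemes pay the integral cover bound, whichever uncoded placement they use (Theorem 4).

The fractional cover bound comes from extremal combinatorics and database theory, through the work of Friedgut and Kahn [12] and of Atserias, Grohe and Marx [13]. Here it arises from cut-sets, and the difficulty is to achieve it. Our building block is the observation of Wan et al. [14] that the MAN delivery also works for linear functions of the files.

The new ingredient is Lemma 2. It applies this delivery with *virtual* caches, which nobody stores, to break an arbitrary family of linear requests into a few families of product form. Its dyadic scales resemble the degree splitting used in join algorithms [15]. Those algorithms partition a set of tuples, whereas each split here is a coding operation.

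Polynomial gaps between clique covering and general index codes are known for particular side-information graphs [16]. Our gap persists when the one-shot scheme chooses its own placement.

*Organization.* Section II gives the model and the tools, and Section III states the results. Section IV contains the scheme and the one-shot bound, which Section V compares. Section VI treats subset networks, and Section VII concludes.

*Notation.* We write $[n]=\{1,\dots,n\}$, and logarithms are to base 2. For $z\in\mathbb R^r$ and $e\subseteq[r]$, put $z(e)=\sum_{s\in e}z_s$ and $|z|=z([r])$. The letters $c,C$ denote positive constants that depend only on $r$ and may change between occurrences.

## II. System Model and Preliminaries

### A. System Model

The server holds $N$ independent files, each uniform on $B$ bits. In the placement phase, each cache receives an arbitrary function of the library that fits its size. In the delivery phase, each user requests one file, the demands are made public, and the server broadcasts at most $RB$ bits. Every user must recover its file from the broadcast and the caches it reads.

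Let $R^*$ be the infimum of $R$ over all $B$ and all schemes that work for every demand. Let $R^*_{UC}$ be the same infimum under uncoded placement. We ignore rounding when files are cut into portions, since leftover bits can be sent at a cost that vanishes as $B\to\infty$.

**Definition 1 (Product network).** The user set is $\mathcal U=[\Lambda_1]\times\dots\times[\Lambda_r]$, and $K=|\mathcal U|$. Let $\mathcal H$ be a family of $h\ge1$ distinct nonempty subsets of $[r]$, called *types*. For $e\subseteq[r]$, let $\mathcal U_e=\prod_{s\in e}[\Lambda_s]$, and let $u_e$ be the restriction of $u$ to $e$. For every $e\in\mathcal H$ and $v\in\mathcal U_e$, there is a cache $(e,v)$ of $\gamma_eN$ files, where $\gamma_e>0$. User $u$ reads the $h$ caches $(e,u_e)$. Put
$$
\varepsilon=1-\sum_{e\in\mathcal H}\gamma_e,\qquad m_e=\max\{1,\varepsilon/\gamma_e\}.
$$

Singleton types play the role of access caches, and the type $[r]$ gives private caches.

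**Definition 2 (Subset network).** The users are the $K=\binom\Lambda r$ subsets of $[\Lambda]$ of size $r$. For each $j\in[r]$, every $j$-subset of $[\Lambda]$ labels a *level-$j$* cache of $\gamma_jN$ files, where $\gamma_j\ge0$. A user reads the caches labelled by its nonempty subsets. Put
$$
\varepsilon=1-\sum_{j=1}^r\binom rj\gamma_j,\qquad m_j=\max\{1,\varepsilon/\gamma_j\},
$$
with $m_j=\infty$ if $\gamma_j=0$.

For $r\ge2$, the CMAP network with access memory $M_a$ and private memory $M_p$ is the case $\gamma_1=M_a/N$, $\gamma_r=M_p/N$, with all other levels empty.

In both networks $\varepsilon$ is the local caching factor. If $\varepsilon\le0$, the rate is zero: store disjoint portions in the different types, or MDS-coded portions in the different levels. Our results therefore assume $\varepsilon>0$.

**Definition 3 (One-shot scheme).** A scheme is *one-shot* if files are split into equal packets, caches store packets uncoded, transmissions are XORs of packets, and the following holds. Every requested packet that a user lacks occurs in a transmission whose other packets are all in that user's caches.

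This class includes the schemes given by placement delivery arrays [17].

### B. The MAN Scheme for Linear Requests

If each file is split into $F$ packets, the XORs of packets form the *packet space* $\mathcal L=\mathbb F_2^N\otimes\mathbb F_2^F$. The *size* of a subspace $P\subseteq\mathcal L$ is
$$
\|P\|=\dim P/F.
$$
Broadcasting a basis of $P$ costs rate $\|P\|$.

Splitting every packet into $T$ smaller ones replaces $\mathcal L$ by $\mathcal L\otimes\mathbb F_2^T$ and $P$ by $P\otimes\mathbb F_2^T$. This *refinement* changes neither the size of $P$ nor the information it represents. We reorder tensor factors freely.

Let $I$ be a finite set and $m\ge1$ an integer. The *selector on $I$ of order $m$* is the binary vector space $\mathbb S$ with basis $\{\mathbf b_a:a\in\mathbb Z_m^I\}$, together with the subspaces
$$
E_i=\operatorname{span}\{\mathbf b_a:a_i=0\},\qquad i\in I.
$$
Thus $\|P\otimes E_i\|=\|P\|/m$. A cache holding $\mathcal L\otimes E_i$ stores a fraction $1/m$ of every file, uncoded.

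The next lemma is the MAN delivery for linear requests [14], with packets indexed in the manner of [17].

**Lemma 1.** *Let $P_i\subseteq\mathcal L$, $i\in I$, be subspaces of size at most $d$, and let $Q=\sum_iP_i$. Let $\mathbb S$ be the selector on $I$ of order $m$. Then there are subspaces $P_i'\subseteq Q\otimes\mathbb S$ such that*
$$
P_i\otimes\mathbb S\subseteq P_i'+Q\otimes E_i,\qquad
\|P_i'\|\le d,\qquad
\Big\|\sum_iP_i'\Big\|\le(m-1)d.
$$

*Proof.* Let $D=\max_i\dim P_i$, and choose a spanning list $x_{i,1},\dots,x_{i,D}$ of each $P_i$. Let $1_k$ be the $k$th unit vector of $\mathbb Z_m^I$. For $a\in\mathbb Z_m^I$, $\sigma\in\mathbb Z_m\setminus\{0\}$ and $l\in[D]$, put
$$
y(a,\sigma,l)=\sum_{k\,:\,a_k=0}x_{k,l}\otimes\mathbf b_{a+\sigma1_k}.
$$
These vectors span a space of size at most $(m-1)d$. Let $P_i'$ be the span of those with $a_i=0$. Its size is at most $(m-1)d/m$.

Consider $x_{i,l}\otimes\mathbf b_a$. If $a_i=0$, it lies in $Q\otimes E_i$. Otherwise it is the term $k=i$ of $y(a-a_i1_i,a_i,l)\in P_i'$, and all other terms of this sum lie in $Q\otimes E_i$. ∎

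### C. Fractional Covers

For a vector $\mathbf m=(m_e)_{e\in\mathcal H}$ with entries at least 1, define
$$
A(\mathbf m)=\max\Big\{\prod_{s=1}^rq_s:\ 1\le q_s\le\Lambda_s,\ \ \prod_{s\in e}q_s\le m_e\text{ for all }e\in\mathcal H\Big\},\tag{1}
$$
where the $q_s$ are real. After taking logarithms, linear programming duality gives
$$
A(\mathbf m)=\min\Big\{\prod_em_e^{x_e}\prod_s\Lambda_s^{y_s}:\ x,y\ge0,\ \ y_s+\sum_{e\ni s}x_e\ge1\text{ for all }s\Big\}.
$$
This is the *fractional cover bound*. It is nondecreasing in $\mathbf m$, and
$$
A(\lambda\mathbf m)\le\lambda^rA(\mathbf m)\qquad\text{for }\lambda\ge1.\tag{2}
$$
Indeed, if $(q_s)$ is feasible for $\lambda\mathbf m$, then $(\max\{1,q_s/\lambda\})$ is feasible for $\mathbf m$. On each type, either all new entries equal 1 or some entry has been divided by $\lambda$.

If every coordinate belongs to some type, the *fractional cover number* is
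$$
\rho=\max\{|z|:\ z\ge0,\ z(e)\le1\text{ for all }e\in\mathcal H\}.\tag{3}
$$
We write $\rho_{\rm int}$ for the least number of types whose union is $[r]$.

## III. Main Results

We begin with a standard cut-set bound. It is the bound used in [1], [10], with the rounding removed by averaging over demands.

**Proposition 1.** *Suppose that the caches read by some $n\le N$ users have total size at most $\Gamma N$ files. Then $R^*\ge n(1-\Gamma)$.*

*Proof.* Let $Z$ be the content of these caches. If the users request the files $W_D$ indexed by an $n$-subset $D\subseteq[N]$, then $RB\ge H(W_D\mid Z)$. By Han's inequality [18], applied conditionally on $Z$, the average of the right side over $D$ is at least
$$
\frac nN H(W_{[N]}\mid Z)\ge n(1-\Gamma)B.\qquad∎
$$

Our main result says that this bound is nearly tight on every product network.

**Theorem 1.** *For a product network with $\varepsilon>0$, let $A=A(\mathbf m)$. Then*
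$$
c\,\varepsilon\min\{N,A\}\ \le\ R^*\ \le\ R^*_{UC}\ \le\ C\,\varepsilon\min\big\{N,\ A\log^{r^2}(2A)\big\}.
$$

*Proof.* The upper bound is proved in Section IV-A. For the lower bound, take an optimal $(q_s)$ in (1) and put
$$
q_s'=\max\{1,\lfloor q_s/(2h)\rfloor\}.
$$
Then $q_s/(4h)\le q_s'\le q_s$, so the box $[q_1']\times\dots\times[q_r']$ contains at least $A/(4h)^r$ users.

These users read $\prod_{s\in e}q_s'$ caches of type $e$. If this number exceeds 1, it is at most $m_e/(2h)$. In that case $m_e=\varepsilon/\gamma_e$, and these caches hold at most $\varepsilon N/(2h)$ files in total. Hence we may take
$$
\Gamma=\sum_e\gamma_e+\varepsilon/2=1-\varepsilon/2.
$$
Apply Proposition 1 to the box, or to $N$ of its users if it has more than $N$. ∎

If the types cover all coordinates, then $A\le\prod_em_e$. The gap in Theorem 1 is then bounded independently of the number of users.

**Theorem 2 (Equal caches).** *Consider a product network whose types cover $[r]$. Suppose that $\gamma_e=\gamma\le1/(2h)$ for all $e$, that $\Lambda_s\ge1/\gamma$ for all $s$, and that $N\ge\gamma^{-\rho}$. Then*
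$$
c\,\gamma^{-\rho}\le R^*\le R^*_{UC}\le C\,\gamma^{-\rho}\log^{r^2}(1/\gamma).
$$
*If (3) has a unique optimal solution, the logarithmic factor can be omitted.*

*Proof.* Here $1/2\le\varepsilon\le1$ and $m_e=\varepsilon/\gamma$. The constraints $q_s\le\Lambda_s$ in (1) follow from the others, so $A=(\varepsilon/\gamma)^\rho$. Theorem 1 gives the displayed bounds. The last assertion follows from Proposition 2(b) in Section IV-A. ∎

**Theorem 3 (Subset networks).** *For a subset network with $\varepsilon>0$, put*
$$
\bar R=\varepsilon\min\Big\{N,\ K,\ \min_{j\in[r]}m_j^{r/j}\Big\}.
$$
*Then $c\bar R\le R^*\le C\bar R$. If $\varepsilon\ge1/2$, then also $R^*_{UC}\le C\bar R$.*

The proof is in Section VI. For the CMAP network the formula reads $\varepsilon\min\{N,K,m_1^r,m_r\}$, so at fixed $r$ its two coding gains do not multiply. The exponents at these two end levels are those of [5] and [1]. The new scheme is needed for levels $j$ that do not divide $r$.

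**Theorem 4 (One-shot bound).** *In a product network with $N\ge K$ and $\varepsilon\ge1/2$, every one-shot scheme has worst-case rate at least $cA_{\rm int}$, where*
$$
A_{\rm int}=\min_{\mathcal C\subseteq\mathcal H}\ \prod_{e\in\mathcal C}\gamma_e^{-1}\prod_{s\notin\bigcup\mathcal C}\Lambda_s.
$$

The proof is in Section IV-B.

## IV. Achievability and Lower Bound

### A. Achievability Scheme

We first illustrate the use of a virtual cache.

**Example 1.** Take $r=3$, users $(i,j,k)$ and types $\{1,2\},\{2,3\},\{1,3\}$. Let every cache hold a fraction $1/m$ of the library, where $m=w^2$ for an integer $w$. Let $P_{ijk}$ be the span of the file requested by $(i,j,k)$, so that $\|P_{ijk}\|=1$. We refine three times, and suppress refinements in the notation.

1. Use a selector of order $m$ on the pairs $(i,k)$, and let cache $(i,k)$ store the packets that it selects. For each $j$, apply Lemma 1 to $(P_{ijk})_{i,k}$. The user now needs only a space $P'_{ijk}$ of size at most 1. The sum $Y_j=\sum_{i,k}P'_{ijk}$ has size at most $m$.

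2. Use a selector of order $w$ on the values of $i$, with subspaces $E_i$. No cache stores these. For each $(j,k)$, apply Lemma 1 to $(P'_{ijk})_i$. It gives a space $Y_{jk}$ of size at most $w$ with
$$
P'_{ijk}\subseteq Y_{jk}+Y_j\otimes E_i.
$$
The second summand has size at most $m/w=w$, and it depends only on $(i,j)$.

3. Regard $Y_{jk}$ as a request of cache $(j,k)$, and $Y_j\otimes E_i$ as a request of cache $(i,j)$. Use a selector of order $m$ on the set of all caches of these two types, and let each store the packets that it selects. Lemma 1 serves all these requests with a broadcast of size at most $mw$.

Only the last broadcast is sent, and each user undoes the three steps in reverse order. The placement is uncoded and independent of the demands. The rate is at most $m^{3/2}$ for all alphabet sizes.

For general types, we repeat step 2 on every coordinate and at every dyadic scale. For $s\in[r]$ and $0\le k\le\log\Lambda_s$, let $\mathbb T_{s,k}$ be a selector on $[\Lambda_s]$ of order $2^k$, with subspaces $E_i^{s,k}$. Put
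$$
\mathbb T=\bigotimes_{s,k}\mathbb T_{s,k},\qquad
\mathcal T(x)=\{\tau\in\mathbb Z_{\ge0}^r:\ 2^{\tau_s}\le\Lambda_s\text{ for all }s,\ \ 2^{|\tau|}\le x\}.
$$
Let $\mathbb T^{-\tau}$ be the product of all factors of $\mathbb T$ other than $\mathbb T_{1,\tau_1},\dots,\mathbb T_{r,\tau_r}$.

**Lemma 2 (Product decomposition).** *Let $0<d\le n$. Let $P_u$, $u\in\mathcal U$, be any subspaces of a packet space $\mathcal L$ with $\|P_u\|\le d$ and $\|\sum_uP_u\|\le n$. Then there are subspaces $G^\tau\subseteq\mathcal L\otimes\mathbb T^{-\tau}$, for $\tau\in\mathcal T(n/d)$, such that $\|G^\tau\|\le2^{r+|\tau|}d$ and, for every $u$,*
$$
P_u\otimes\mathbb T\ \subseteq\sum_{\tau\in\mathcal T(n/d)}G^\tau\otimes E^{1,\tau_1}_{u_1}\otimes\dots\otimes E^{r,\tau_r}_{u_r}.\tag{4}
$$

The spaces $G^\tau$ are common to all users. In each term, coordinate $u_s$ enters only through its own tensor factor.

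*Proof.* We use induction on $r$. For $r=0$ there is a single space $P$, and we take $G=P$.

Let $r\ge1$ and write $u=(v,i)$ with $i\in[\Lambda_r]$. Put
$$
\ell=\lfloor\log\min\{\Lambda_r,n/d\}\rfloor,\qquad
\Sigma_k=\Big(\sum_uP_u\Big)\otimes\bigotimes_{k'>k}\mathbb T_{r,k'}.
$$
Every $\Sigma_k$ has size at most $n$. For $k=\ell,\ell-1,\dots,-1$, we construct subspaces $P^k_{v,i}\subseteq\Sigma_k$ and their sums $Q_v^k=\sum_iP^k_{v,i}$ so that
$$
\|P^k_{v,i}\|\le d,\qquad\|Q_v^k\|\le2^{k+1}d.\tag{5}
$$

Let $P^\ell_{v,i}$ be the refinement of $P_{v,i}$. Then (5) holds because $\min\{\Lambda_rd,n\}\le2^{\ell+1}d$.

Given the spaces at a level $k\ge0$, apply Lemma 1 to $(P^k_{v,i})_i$ with the selector $\mathbb T_{r,k}$, separately for each $v$. We obtain spaces $P^{k-1}_{v,i}\subseteq\Sigma_{k-1}$ of size at most $d$ with
$$
P^k_{v,i}\otimes\mathbb T_{r,k}\subseteq P^{k-1}_{v,i}+Q_v^k\otimes E_i^{r,k},\qquad
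\|Q_v^{k-1}\|\le(2^k-1)d.
$$
This preserves (5), and for $k=0$ it gives $P^{-1}_{v,i}=0$. Chaining the inclusions yields
$$
P_{v,i}\otimes\bigotimes_k\mathbb T_{r,k}\ \subseteq\ \sum_{k=0}^{\ell}Q_v^k\otimes E_i^{r,k}\otimes\bigotimes_{k'<k}\mathbb T_{r,k'}.\tag{6}
$$

Now fix $k$ with $0\le k\le\ell$. The family $(Q_v^k)_v$ is indexed by the first $r-1$ coordinates. Its sum has size at most $n$, and each member has size at most $d_k=\min\{2^{k+1}d,n\}$. Apply the induction hypothesis to it, with $d_k$ in place of $d$. The hypothesis holds in any packet space, so the same selectors for the first $r-1$ coordinates serve for every $k$.

This gives spaces indexed by vectors $\tau'$ with $2^{|\tau'|}\le n/d_k$, of sizes at most
$$
2^{r-1+|\tau'|}d_k\le2^{r+|\tau'|+k}d.
$$
Refine each by $\bigotimes_{k'<k}\mathbb T_{r,k'}$ and call the result $G^{(\tau',k)}$. Since $d_k\ge2^kd$, we have $(\tau',k)\in\mathcal T(n/d)$. Substituting into (6) gives (4). ∎

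We now describe the general scheme, assuming only that $0<\gamma_e\le1$. The server computes a sequence of rounds. Each round halves the bound on the joint span of the outstanding requests, while every individual request keeps size at most 1. Define
$$
S(n)=\sum_{\tau\in\mathcal T(n)}2^{|\tau|}\min\Big\{1,\ \min_{e\in\mathcal H}\frac{2^{-\tau(e)}}{\gamma_e}\Big\}.
$$
Suppose that $n_0\ge1$ satisfies
$$
2^{r+2}\,t(t+1)\,S(2^tn_0)\le2^tn_0\qquad\text{for all integers }t\ge1.\tag{7}
$$
We show that rate $n_0$ is then achievable.

*Placement phase.* Choose $t_0\ge1$ with $2^{t_0}n_0\ge N$, and let $\mathcal L^{(t_0)}=\mathbb F_2^N$. For $t=t_0,\dots,1$, let $\mathbb S_{e,t}$ be a selector on $\mathcal U_e$ of order
$$
\mu_{e,t}=\Big\lceil\frac{t(t+1)}{\gamma_e}\Big\rceil\le\frac{2t(t+1)}{\gamma_e}.
$$
Using a new copy of $\mathbb T$ in each round, put
$$
\mathcal L^{(t-1)}=\mathcal L^{(t)}\otimes\mathbb T\otimes\bigotimes_{e\in\mathcal H}\mathbb S_{e,t}.
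$$
Cache $(e,v)$ stores a packet of $\mathcal L^{(0)}$ if, for some $t$, the packet's label $a$ in $\mathbb S_{e,t}$ has $a_v=0$. This placement is uncoded. The stored fraction is at most
$$
\sum_{t\ge1}\frac{\gamma_e}{t(t+1)}=\gamma_e.
$$

*Delivery phase.* The server constructs subspaces $P_u^{(t)}\subseteq\mathcal L^{(t)}$ with
$$
\|P_u^{(t)}\|\le1,\qquad\Big\|\sum_uP_u^{(t)}\Big\|\le2^tn_0.\tag{8}
$$
Initially $P_u^{(t_0)}$ is spanned by the file that $u$ requests.

In round $t\ge1$, the server applies Lemma 2 with $d=1$ and $n=2^tn_0$. For each $\tau$, it forms a space $Y^\tau\subseteq\mathcal L^{(t-1)}$ in one of two ways.

1. It may take $Y^\tau$ to be the refinement of $G^\tau$. This has size at most $2^{r+|\tau|}$ and contains the $\tau$-term of (4) for every user.

2. It may choose a type $e$ and define, for $v\in\mathcal U_e$,
$$
V_v=G^\tau\otimes\bigotimes_{s\in e}E^{s,\tau_s}_{v_s}\otimes\bigotimes_{s\notin e}\mathbb T_{s,\tau_s}.
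$$
The space $V_v$ has size at most $2^{r+|\tau|-\tau(e)}$, and it contains the $\tau$-term of every user with $u_e=v$. Apply Lemma 1 to $(V_v)_v$ with the selector $\mathbb S_{e,t}$, and let $Y^\tau$ be the refined sum of the resulting spaces. Then
$$
\|Y^\tau\|\le\mu_{e,t}\,2^{r+|\tau|-\tau(e)}.
$$
After refinement, $V_v$ lies in the sum of $Y^\tau$ and the span of packets stored in cache $(e,v)$.

The server takes the smallest option for each $\tau$ and puts $Y=\sum_\tau Y^\tau$. By (7),
$$
\|Y\|\le2^{r+1}t(t+1)S(2^tn_0)\le2^{t-1}n_0.
$$

By (4), every vector in the refinement of $P_u^{(t)}$ has the form $y+z$, where $y\in Y$ and user $u$ can compute $z$ from its caches. Choose such a representation for each vector of a basis, and let $P_u^{(t-1)}$ be the span of the chosen vectors $y$. There is one $y$ for each basis vector, so $\|P_u^{(t-1)}\|\le1$. Thus (8) holds for $t-1$.

After round 1, the server broadcasts a basis of $\sum_uP_u^{(0)}$. The rate is at most $n_0$.

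*Decodability.* All choices above can be made by a fixed rule from the public demands. User $u$ reads $P_u^{(0)}$ from the broadcast. From $P_u^{(t-1)}$ and its caches it computes $P_u^{(t)}$. After $t_0$ steps it has its file.

*Performance.* It remains to find a small $n_0$ satisfying (7).

**Proposition 2.** *Let $0<\gamma_e\le1$ for all types, with arbitrary alphabet sizes and arbitrary $N$.*

*(a) With $A_0=A((1/\gamma_e)_e)$, we have $R^*_{UC}\le CA_0\log^{r^2}(2A_0)$.*

*(b) Suppose that the types cover $[r]$ and that all $\gamma_e$ equal $\gamma$. If $[r]\in\mathcal H$, or if (3) has a unique optimal solution, then $R^*_{UC}\le C\gamma^{-\rho}$.*

*Proof.* (a) For $\tau\in\mathcal T(n)$, let $\lambda=\max\{1,\max_e\gamma_e2^{\tau(e)}\}$. The numbers $q_s=2^{\tau_s}$ are feasible in (1) for the vector $(\lambda/\gamma_e)_e$. By (2), $2^{|\tau|}\le\lambda^rA_0$. The $\tau$-term of $S(n)$ therefore satisfies
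$$
2^{|\tau|}/\lambda\le A_0^{1/r}2^{(1-1/r)|\tau|}\le n(A_0/n)^{1/r}.
$$
There are at most $(1+\log n)^r$ terms, so
$$
S(n)/n\le(1+\log n)^r(A_0/n)^{1/r}.
$$

Put $\omega=\log(2A_0)\ge1$ and $n_0=C_0A_0\omega^{r^2}$, where $C_0\ge1$. Then
$$
1+\log(2^tn_0)\le t\omega(2+r^2+\log C_0),
$$
and hence
$$
\frac{S(2^tn_0)}{2^tn_0}\le t^r2^{-t/r}\cdot\frac{(2+r^2+\log C_0)^r}{C_0^{1/r}}.
$$
The sequence $t^{r+1}(t+1)2^{-t/r}$ is bounded, and the last fraction tends to zero as $C_0\to\infty$. Thus (7) holds for some $C_0$ depending only on $r$.

(b) Suppose first that $[r]\in\mathcal H$. Then $\rho=1$, and Lemma 1 with $I=\mathcal U$ and $m=\lceil1/\gamma\rceil$ gives rate at most $1/\gamma$.

Otherwise $r\ge2$, and $z_s=1/(r-1)$ is feasible in (3), so $\rho>1$. Consider
$$
f(z)=|z|-\max_ez(e)\qquad\text{on}\qquad\Delta=\{z\ge0:|z|\le1\}.
$$
By (3), $f(z)\le(1-1/\rho)|z|$. The maximum $1-1/\rho$ is attained exactly when $|z|=1$ and $\rho z$ is optimal in (3). So $f$ has a unique maximizer $z^*$ on $\Delta$.

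Divide $\Delta$ into finitely many polytopes on each of which $f$ is linear. For some $\eta>0$, the inequality
$$
f(z)+\eta\|z-z^*\|_1\le1-1/\rho
$$
holds at all their vertices. By convexity on each polytope, it holds throughout $\Delta$. Since there are finitely many families $\mathcal H$ for each $r$, we may take $\eta$ to depend only on $r$.

For $n>1$ and $\tau\in\mathcal T(n)$, apply this to $z=\tau/\log n$. By homogeneity,
$$
f(\tau)\le(1-1/\rho)\log n-\eta\|\tau-z^*\log n\|_1.
$$
Summing a geometric series in each coordinate gives
$$
S(n)\le\gamma^{-1}\sum_{\tau\in\mathcal T(n)}2^{f(\tau)}\le C\gamma^{-1}n^{1-1/\rho}.
$$
With $n_0=C_0\gamma^{-\rho}$, we get $S(2^tn_0)/(2^tn_0)\le C(2^tC_0)^{-1/\rho}$. Again (7) holds for large $C_0$. ∎

*Proof of the upper bound in Theorem 1.* Put $\delta_e=\min\{\gamma_e,\varepsilon\}$. Cut from every file disjoint portions of relative sizes $\gamma_e-\delta_e$, and store the portion for $e$ in every cache of type $e$. All users have these portions. The rest of each file has relative size
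$$
\theta=\varepsilon+\sum_e\delta_e\le(h+1)\varepsilon.
$$

On this remainder, caches of type $e$ have relative memory $\gamma_e'=\delta_e/\theta$, and $1\le1/\gamma_e'\le(h+1)m_e$. By (2),
$$
A((1/\gamma'_e)_e)\le(h+1)^rA.
$$
Apply Proposition 2(a) to the remainder, or broadcast the remainder of all $N$ files if that is cheaper. Either rate is multiplied by $\theta$. Since $h<2^r$, the claimed bound follows. ∎

**Remark 1.** The scheme uses only the sizes of the requested subspaces. It therefore achieves the same rate when users request arbitrary XORs of files.

### B. One-Shot Bound

*Proof of Theorem 4.* Fix a one-shot scheme with $F$ packets per file. For a packet $p$, let $T_e(p)\subseteq\mathcal U_e$ be the set of type-$e$ caches that store it. For a user $u$ and a set $X\subseteq e$, let $f_{e,X}(u,p)$ be the fraction of the tuples $v\in\mathcal U_e$ with $v_X=u_X$ that lie in $T_e(p)$.

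Choose uniformly a demand with distinct files, then a user $u$, and then a packet $p$ of the file that $u$ requests. The packet is uniform on the library and independent of $u$. The memory constraints therefore give $\mathbb E f_{e,X}(u,p)\le\gamma_e$. In particular, $u$ has $p$ in one of its caches with probability at most $\sum_e\gamma_e\le1/2$.

Put $D=2^{r+2}h$. Call $(u,p)$ *good* if $u$ lacks $p$ and $f_{e,X}(u,p)\le D\gamma_e$ for all $e$ and $X$. By Markov's inequality and a union bound, the pair is good with probability at least $1/4$. Fix a demand with at least $KF/4$ good pairs, and assign each good pair to a transmission from which it is decoded.

Consider one transmission, and let $\mathcal V$ be the set of users with a good pair assigned to it. Each $u\in\mathcal V$ lacks exactly one packet $p_u$ of this transmission. These packets are distinct because the requested files are distinct. Hence every other member of $\mathcal V$ has $p_u$ in one of its caches.

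For $X\subseteq[r]$, an *$X$-fibre* is the set of users with a given restriction to $X$. Let $g(X)$ be the largest density of $\mathcal V$ in an $X$-fibre. We claim that
$$
g(X)\le\prod_{s\notin X}\Lambda_s^{-1}+D\sum_{e\in\mathcal H,\ e\not\subseteq X}\gamma_e\,g(X\cup e).\tag{9}
$$

Take a fibre that meets $\mathcal V$, and fix $u\in\mathcal V$ in it. The first term of (9) accounts for $u$. Any other $u'\in\mathcal V$ in the fibre has $u'_e\in T_e(p_u)$ for some type $e$. Here $e\not\subseteq X$, since $u$ lacks $p_u$.

For such a type $e$, divide the fibre into $(X\cup e)$-fibres. The fraction of these whose restriction to $e$ lies in $T_e(p_u)$ is $f_{e,X\cap e}(u,p_u)\le D\gamma_e$. In each of them $\mathcal V$ has density at most $g(X\cup e)$. This proves (9).

Expand (9) repeatedly, starting from $X=\emptyset$. Each branch uses at most $r$ types, all distinct. There are at most $(h+1)^r$ resulting terms, and each is at most $D^r/A_{\rm int}$. Therefore
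$$
|\mathcal V|=Kg(\emptyset)\le K\,\frac{(D(h+1))^r}{A_{\rm int}}.
$$
Serving $KF/4$ good pairs then requires rate at least $A_{\rm int}/\big(4(D(h+1))^r\big)$. ∎

## V. Comparison with One-Shot Delivery

Assume the hypotheses of Theorem 2, and let $N\ge K$. An uncovered coordinate costs $\Lambda_s\ge1/\gamma$ in $A_{\rm int}$, which is at least the cost of one more type. Hence $A_{\rm int}=\gamma^{-\rho_{\rm int}}$. The table compares the two exponents of $N/M=1/\gamma$.

| Coordinates | Types | Optimal exponent $\rho$ | One-shot exponent at least |
|---|---|---|---|
| 3 points | all pairs | $3/2$ | $2$ |
| vertices of a 5-cycle | edges | $5/2$ | $3$ |
| points of the Fano plane | lines | $7/3$ | $3$ |
| $r$ points | all $j$-subsets, $j<r$ | $r/j$ | $\lceil r/j\rceil$ |
| $\mathbb F_2^k\setminus\{0\}$, $k\ge2$ | $\{s:a\cdot s=1\}$ for $a\ne0$ | $2-2^{1-k}$ | $k$ |

In each row, all types have a common size $j$ and all coordinates lie in equally many types. Summing the constraints of (3) gives $|z|\le r/j$, with equality exactly when all of them are tight. The constant vector $1/j$ attains this value.

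This optimum is unique because the incidence matrix has rank $r$. For an odd cycle, this is immediate from alternating signs. In the other rows, the Gram matrix of the coordinates is a positive multiple of the identity plus a nonnegative multiple of the all-ones matrix. Theorem 2 therefore gives $R^*=\Theta(\gamma^{-\rho})$ in every row, with no logarithmic factor.

In the last row, a family of types covers all coordinates exactly when its vectors $a$ span $\mathbb F_2^k$. Thus $\rho_{\rm int}=k$, and we obtain the following.

**Corollary 1.** *For every $k\ge2$ there is a family of $h=2^k-1$ types with the following property. If every cache holds $M\le N/(2h)$ files, all $\Lambda_s\ge N/M$ and $N\ge K$, then uncoded placement achieves rate $O((N/M)^2)$, while every one-shot scheme has rate $\Omega((N/M)^k)$. The implied constants depend only on $k$.*

## VI. Order Optimality for Subset Networks

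We now prove Theorem 3.

### A. Lower Bound

Let $a=\min\{\Lambda,\min_jm_j^{1/j}\}$. Since $K\le\Lambda^r$, we have $\bar R\le\varepsilon\min\{N,a^r\}$.

If $a<2r^2$, Proposition 1 for a single user gives $R^*\ge\varepsilon\ge(2r^2)^{-r}\bar R$.

Otherwise let $q=\lfloor a/(2r)\rfloor\ge r$, and consider the users contained in $[q]$. Their number is
$$
\binom qr\ge(q/r)^r\ge\big(a/(4r^2)\big)^r.
$$
Every level with $\gamma_j>0$ has $m_j>1$, so $m_j\gamma_j=\varepsilon$. The caches of these users have total relative size at most
$$
\sum_{j:\gamma_j>0}q^j\gamma_j\le\sum_{j:\gamma_j>0}\frac{m_j\gamma_j}{2r}\le\frac12.
$$
Proposition 1 gives $R^*\ge\frac12\min\{N,\binom qr\}\ge c\bar R$.

### B. Achievability

First use a single level $j$, with relative memory $0<\gamma\le1$. Identify each user with the increasing tuple of its elements. Consider the product network on $[\Lambda]^r$ whose types are all $j$-subsets of $[r]$, each with relative memory $\gamma/\binom rj$.

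The cache labelled $\{v_1<\dots<v_j\}$ stores the contents of the $\binom rj$ product caches $(e,(v_1,\dots,v_j))$. Every real user then has all the caches that it would read in the product network. Tuples that are not increasing are dummy users with arbitrary demands.

This product network has $\rho=r/j$. For $j<r$, the optimum of (3) is unique by Section V. For $j=r$, the set $[r]$ is a type. In both cases Proposition 2(b) gives an uncoded placement with rate at most
$$
C\gamma^{-r/j}.\tag{10}
$$
Rate $\min\{N,K\}$ is achievable without caches. If $\varepsilon\ge1/2$, then $1/\gamma_j\le2m_j$, and the best of these schemes gives $R^*_{UC}\le C\bar R$.

For general $\varepsilon>0$, put $\delta_j=\min\{\gamma_j,\varepsilon\}$. For each $j$, cut from every file a portion of relative size $\binom rj(\gamma_j-\delta_j)$. Encode it with an MDS code of length $\binom\Lambda j$ and dimension $\binom rj$, and give one coded piece to each level-$j$ cache. Every user can decode all these portions. The remainder has relative size
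$$
\theta=\varepsilon+\sum_j\binom rj\delta_j\le2^r\varepsilon.
$$
On the remainder, level $j$ has relative memory $\delta_j/\theta\ge1/(2^rm_j)$. Applying (10) at the best level, or sending the remainder uncoded, gives
$$
R^*\le\theta\min\Big\{N,\ K,\ C\min_j(2^rm_j)^{r/j}\Big\}\le C\bar R.
$$
This completes the proof of Theorem 3. ∎

**Corollary 2.** *Suppose that a subset network has memory only at level $j$, with $\gamma_j=\gamma$. Let $\binom rj\gamma\le1/2$, $\Lambda\ge2r/\gamma$ and $N\ge K$. Then $R^*$ and $R^*_{UC}$ lie between $c\gamma^{-r/j}$ and $C\gamma^{-r/j}$, while every one-shot scheme has rate at least $c\gamma^{-\lceil r/j\rceil}$.*

*Proof.* The first claim follows from Theorem 3, since $K\ge\gamma^{-r}$. For the second, choose $r$ disjoint subsets of $[\Lambda]$, each of size $\lfloor\Lambda/r\rfloor\ge1/\gamma$. The users with one element in each form a product network whose types are all $j$-subsets of $[r]$. A one-shot scheme remains one-shot when restricted to these users, so Theorem 4 applies. ∎

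## VII. Conclusions

In a product network, the gains of different types of caches combine according to the best fractional cover of the coordinates. Uncoded placement attains the resulting cut-set bound up to a polylogarithmic factor, while one-shot delivery can fall short by an arbitrarily large power of $N/M$. For subset networks, which include the CMAP network, the optimal rate is determined within a constant factor for each fixed $r$.

We do not know whether the logarithmic factor in Theorem 1 can always be removed. We have also not optimized the dependence of the constants on $r$. Finally, the subpacketization of the scheme is at least exponential in the number of caches, and it is open whether fractional exponents can be attained with much shorter files.

## References

[1] M. A. Maddah-Ali and U. Niesen, "Fundamental limits of caching," *IEEE Trans. Inf. Theory*, vol. 60, no. 5, 2014.

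[2] Q. Yu, M. A. Maddah-Ali and A. S. Avestimehr, "Characterizing the rate-memory tradeoff in cache networks within a factor of 2," *IEEE Trans. Inf. Theory*, vol. 65, no. 1, 2019.

[3] J. Hachem, N. Karamchandani and S. Diggavi, "Coded caching for multi-level popularity and access," *IEEE Trans. Inf. Theory*, vol. 63, no. 5, 2017.

[4] D. Katyal, P. N. Muralidhar and B. S. Rajan, "Multi-access coded caching schemes from cross resolvable designs," *IEEE Trans. Commun.*, vol. 69, no. 5, 2021.

[5] P. N. Muralidhar, D. Katyal and B. S. Rajan, "Maddah-Ali-Niesen scheme for multi-access coded caching," in *Proc. IEEE Inf. Theory Workshop*, 2021.

[6] F. Brunero and P. Elia, "Fundamental limits of combinatorial multi-access caching," arXiv:2110.07426.

[7] K. K. K. Namboodiri and B. S. Rajan, "Combinatorial multi-access coded caching: Improved rate-memory trade-off with coded placement," arXiv:2212.12686.

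[8] T. Yang, K. Wan, M. Cheng, X. Yi, R. C. Qiu and G. Caire, "A low-complexity framework for multi-access coded caching systems with arbitrary user-cache access topology," arXiv:2601.10175.

[9] E. Peter, K. K. K. Namboodiri and B. S. Rajan, "Coded caching with shared caches and private caches," arXiv:2209.00299.

[10] D. P. Singh, A. A. Mahesh and B. S. Rajan, "Combinatorial multi-access coded caching with private caches," arXiv:2407.00677.

[11] D. P. Singh, A. A. Mahesh and B. S. Rajan, "Combinatorial multi-access coded caching with private caches under intersecting index constraints," arXiv:2506.24060.

[12] E. Friedgut and J. Kahn, "On the number of copies of one hypergraph in another," *Israel J. Math.*, vol. 105, 1998.

[13] A. Atserias, M. Grohe and D. Marx, "Size bounds and query plans for relational joins," *SIAM J. Comput.*, vol. 42, no. 4, 2013.

[14] K. Wan, H. Sun, M. Ji, D. Tuninetti and G. Caire, "On optimal load-memory tradeoff of cache-aided scalar linear function retrieval," arXiv:2001.03577.

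[15] M. Abo Khamis, H. Q. Ngo and D. Suciu, "What do Shannon-type inequalities, submodular width, and disjunctive Datalog have to do with one another?" in *Proc. ACM PODS*, 2017.

[16] A. Blasiak, R. Kleinberg and E. Lubetzky, "Broadcasting with side information: Bounding and approximating the broadcast rate," *IEEE Trans. Inf. Theory*, vol. 59, no. 9, 2013.

[17] Q. Yan, M. Cheng, X. Tang and Q. Chen, "On the placement delivery array design for centralized coded caching scheme," *IEEE Trans. Inf. Theory*, vol. 63, no. 9, 2017.

[18] T. M. Cover and J. A. Thomas, *Elements of Information Theory*, 2nd ed. Wiley, 2006.
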